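\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{tikz}
\def\qed{\rule[0mm]{.6em}{.6em}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newenvironment{Proof}{\par\noindent{\bf Proof }}{\hfill\qed\par\medskip}

\begin{document}

\begin{center}
{\Large Matrix Chain Multiplication and Polygon Triangulation\\ by a Single Exchange}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The {\it matrix-chain multiplication} problem is a special case of finding a minimum-weight
triangulation of a node-weighted convex polygon, and the familiar dynamic program solves both in
$\Theta(n^3)$ time. Building on work of Hu and Shing and of Yao, Le and Gusfield \cite{LG} proved that
$O(n^2)$ time suffices for any {\it monotonic} triangle-weight function that can be evaluated in
constant time. We give a simpler, self-contained proof. There are three contributions:
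1) One exchange argument, with no induction and no case analysis, confines an optimal
triangulation to a list of fewer than $2n^2$ triangles. The structure theorem of \cite{LG} follows at once.
2) The textbook recurrence, restricted to that list, runs in $O(n^2)$ time. It needs only weak
monotonicity, and allows equal node weights.
3) As a by-product, a deterministic algorithm that is correct for all monotonic functions, and
learns the function only by evaluating it, needs $\Omega(n^2)$ evaluations in the worst case.
\end{abstract}

\section{Introduction}

The {\it matrix-chain multiplication} problem is one of the first examples of dynamic programming
that a student meets. We are given $n-1$ matrices, the $i$th having dimensions $w(i) \times w(i+1)$,
and must parenthesize their product so that it uses as few scalar multiplications as possible.
Write the $n$ dimensions, in order, on the nodes of a convex polygon. Parenthesizations then
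correspond to {\it triangulations} of the polygon, and each triangle costs the product of the numbers
on its three nodes \cite{HS82}. The standard recurrence \cite{GOD} finds a cheapest triangulation in
$\Theta(n^3)$ time, by spending constant time on every possible triangle.

Faster methods have long been known, but they are harder to justify. Hu and Shing \cite{HS82,HS84}
obtained $O(n \log n)$ time by a lengthy analysis. Its starting point is that the lightest node
can be joined to the next two lightest. Their first proof of this fact was flawed; correct proofs appear in
their book \cite{HS02} and in a paper of Schwartz and Weiss \cite{SW}. F. Yao \cite{YAO} outlined an
$O(n^2)$-time method with the same starting point.

Le and Gusfield \cite{LG} supplied the proofs and implementation details for Yao's method. Their
main result is that the $O(n^2)$ bound holds when the product is replaced by {\it any} monotonic
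function of the three nodes. Theirs is the simplest complete proof of that result known to us, and it has
three stages. An induction with four cases, adapted from \cite{HS02}, establishes the fact about the three
lightest nodes. A second induction shows that branching on this fact creates only sub-polygons of a
special shape, called {\it cones}. Finally, data structures are designed so that each cone is handled in
constant time.\footnote{Our account of the proofs in \cite{HS82,HS02,SW,YAO} relies on the discussion
in \cite{LG} and on the abstract of \cite{SW}.}

\medskip

In this paper we ask which {\it triangles} can occur in an optimal solution. This leads to three contributions:

1) We show by one exchange that only {\it good} triangles, defined below, are needed
(Theorem \ref{tgood}). Theorem 1.1 and Corollary 1.1 of \cite{LG}, in their ``every optimal
triangulation'' form, follow in a few lines (Corollary \ref{clight}).

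2) There are fewer than $2n^2$ good triangles, so the standard recurrence takes $O(n^2)$ time if it skips
all the others (Theorem \ref{tmain}). This proves the main result of \cite{LG} without cones or a search tree,
for every weakly monotonic function that can be evaluated in constant time.

3) We show that a deterministic algorithm that handles all monotonic functions, and accesses the function
only by evaluating it, must sometimes make $(n-2)(n-3)$ evaluations (Theorem \ref{tlower}).
This is not needed for 1) or 2).

\medskip

Several ingredients come from earlier work. A good triangle stands on what Yao calls a
{\it bridge}, a close relative of the {\it potential h-arc} of Hu and Shing. The statement of Theorem \ref{tgood}
is implicit in the recursion of \cite{YAO,LG}, and \cite{LG} already notes that only $O(n^2)$ triangles
have a bridge as a side. Locating bridges is the {\it nearest smaller values} problem \cite{BSV}, which
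has been applied to matrix chains before \cite{BRS}. Substituting a lighter node in several triangles at once
occurs in Case 4 of the induction in \cite{LG}. Matching triangles to those of a fan by their
polygon sides is used in \cite{LKB} to prove Chandra's factor-two approximation bound.
What we have not seen elsewhere is the exchange with two opposite fans, the resulting direct route to
the algorithm, and the lower bound.

\subsection{Basic definitions and the exchange}

Let $P$ be a convex polygon with $n \geq 3$ nodes, no three on a line, where node $x$ has weight $w(x)$.
List the nodes as $v_1, \dots, v_n$ by increasing weight, breaking ties in any fixed way.
The {\it rank} of $v_i$ is $i$. We say that $x$ is {\it lighter} than $y$, and write $x \prec y$, if $x$ has the
smaller rank.

A {\it triangulation} divides $P$ into $n-2$ triangles by non-crossing internal edges between nodes.
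The sides of $P$ also count as edges of the triangulation. A {\it fan} from a node is the triangulation
that joins that node to all the others. A {\it triangle-weight function} $f$ gives a real number to each set of three
nodes. A triangulation is {\it optimal} if its {\it weight}, the sum of $f$ over its triangles, is minimum.

We call $f$ {\it monotonic} if replacing one node of a triangle by a lighter node (not already in the
triangle) always decreases $f$, and {\it weakly monotonic} if this never increases $f$.
In \cite{LG} the node weights are taken to be distinct, and every function called monotonic there is
then monotonic here. Any symmetric, nondecreasing function of the three weights is weakly monotonic,
whether or not there are ties. Examples are the sum, the maximum, and the product of nonnegative weights.

Consider a triangle with nodes $z \prec a \prec b$. A node is {\it behind} the edge $(a,b)$ if the line
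through $a$ and $b$ strictly separates it from $z$. The triangle is {\it good} if no node behind $(a,b)$ is lighter
than $b$. This notion does not depend on $f$.

\begin{Theorem}
\label{tgood}
If $f$ is monotonic, then every optimal triangulation consists of good triangles. If $f$ is weakly
monotonic, then at least one optimal triangulation does.
\end{Theorem}

\begin{Proof}
Let a triangulation $T$ contain a triangle $z \prec a \prec b$ that is not good. Among the nodes
behind $(a,b)$ that are lighter than $b$, choose $x$ so that the segment $zx$ crosses the fewest edges of $T$.
The triangles through which $zx$ passes form a convex sub-polygon $Q$, and the crossed edges are exactly its
internal edges. Name the nodes on the two boundary paths of $Q$ from $z$ to $x$ as in Figure \ref{fexchange}:
\[
z, a_1, \dots, a_r, x \qquad \mbox{and} \qquad z, b_1, \dots, b_s, x,
\qquad \mbox{where } a_1 = a,\ b_1 = b .
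\]

Let $y$ be a node of $Q$ other than $z,a,b,x$. It lies behind $(a,b)$. The segment $zy$ crosses fewer
edges than $zx$, because it stays in $Q$ and at least one internal edge of $Q$ ends at $y$.
So $b \prec y$, by the choice of $x$. Since $z \prec a \prec b$ and $x \prec b$, it follows that
\begin{equation}
\label{elighter}
z \prec a_i \quad (1 \le i \le r) \qquad \mbox{and} \qquad x \prec b_j \quad (1 \le j \le s).
\end{equation}

Give each triangle of $Q$ a {\it base}. For the first triangle $\{z,a_1,b_1\}$ take $(z,a_1)$, and for
the last triangle $\{a_r,b_s,x\}$ take $(b_s,x)$. Every other triangle has two crossed edges, and its base is
the remaining edge, which is a side of $Q$. Thus the bases are the edges of the two paths
\[
A = z, a_1, \dots, a_r \qquad \mbox{and} \qquad B = b_1, \dots, b_s, x,
\]
each used once. A triangle based on $A$ has some $b_j$ as its third node; replace that node by $x$.
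A triangle based on $B$ has some $a_i$ as its third node; replace that node by $z$.

The new triangles based on $A$ are the fan from $x$ in the part of $Q$ on one side of $zx$. Those
based on $B$ are the fan from $z$ in the other part. Keeping the triangles outside $Q$, we
therefore obtain a triangulation $T'$ of $P$. By (\ref{elighter}), {\it each triangle of $Q$ has had one
node replaced by a lighter node}.

If $f$ is monotonic, $T'$ weighs less than $T$, so $T$ is not optimal. If $f$ is weakly monotonic,
$T'$ weighs no more than $T$, and has a smaller {\it rank total}, meaning the sum over all triangles of the
ranks of their three nodes. So $T$ cannot be an optimal triangulation whose rank total is least among the
optimal ones.
\end{Proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.05]
\foreach \d in {0,6} {
  \begin{scope}[xshift=\d cm]
  \draw (0,0) node[left]{$z$} -- (1,1.2) node[above]{$a_1$} -- (3,1.2) node[above]{$a_2$}
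     -- (4,0) node[right]{$x$} -- (3,-1.2) node[below]{$b_2$} -- (1,-1.2) node[below]{$b_1$} -- cycle;
  \draw[line width=2pt] (0,0) -- (1,1.2) -- (3,1.2);
  \draw[line width=2pt] (1,-1.2) -- (3,-1.2) -- (4,0);
  \end{scope}
}
\draw (1,1.2) -- (1,-1.2) -- (3,1.2) -- (3,-1.2);
\draw[dashed] (0,0) -- (4,0);
\node at (0.7,0.3) {1};  \node at (1.6,0.55) {2};
\node at (2.4,-0.55) {3}; \node at (3.3,-0.3) {4};
\draw[->] (4.7,0) -- (5.3,0);
\draw (7,1.2) -- (10,0) -- (6,0) -- (9,-1.2);
\node at (7.3,0.45) {1};  \node at (8.8,0.85) {2};
\node at (7.2,-0.85) {3}; \node at (8.7,-0.45) {4};
\end{tikzpicture}
\caption{The exchange inside $Q$. Each numbered triangle keeps its base (bold) and receives a lighter third node.}
\label{fexchange}
\end{figure}

The algorithm uses only Theorem \ref{tgood}. The two structural statements of \cite{LG} (Theorem 1.1 and
Corollary 1.1 there) are both contained in the following.

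\begin{Corollary}
\label{clight}
If $f$ is monotonic, every optimal triangulation contains the edges $(v_1,v_2)$ and $(v_1,v_3)$, and, when
$n \ge 4$, at least one of $(v_1,v_4)$ and $(v_2,v_3)$. If $f$ is weakly monotonic, some optimal triangulation does.
\end{Corollary}

\begin{Proof}
Take a triangulation made of good triangles, and a node $x \neq v_1$ not joined to $v_1$. The segment
$v_1x$ leaves some triangle $\{v_1,a,b\}$ through the edge $(a,b)$, so $x$ is behind that edge. Hence the three nodes
$v_1,a,b$ are all lighter than $x$. This rules out $x = v_2$ and $x = v_3$, and for $x = v_4$ it forces
$\{a,b\} = \{v_2,v_3\}$.
\end{Proof}

\section{A Restricted Dynamic-Programming Algorithm}

Number the nodes $1, \dots, n$ clockwise. For $i < j$, let $K(i,j)$ be the list of nodes $k$, with $i<k<j$, for which
$\{i,k,j\}$ is a good triangle of $P$. Let $D(i,j)$ be the least weight of a triangulation of the sub-polygon
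$i, i+1, \dots, j$ that uses only good triangles of $P$, or $\infty$ if there is none. Put $D(i,i+1) = 0$.

For $j \ge i+2$, such a triangulation consists of one good triangle $\{i,k,j\}$ on the edge $(i,j)$, together with
independently chosen triangulations of the same kind for $i, \dots, k$ and for $k, \dots, j$. Therefore
\begin{equation}
\label{erec}
D(i,j) = \min_{k \in K(i,j)} \bigl\{ D(i,k) + D(k,j) + f(i,k,j) \bigr\},
\end{equation}
where an empty minimum is $\infty$. This is the textbook recurrence with a shorter range for $k$.
When $f$ is weakly monotonic, Theorem \ref{tgood} says that $D(1,n)$ is the weight of an optimal triangulation of $P$.

\section{Implementing the algorithm in $O(n^2)$ time}

\paragraph*{Listing the good triangles}
A triangle $z \prec a \prec b$ is good exactly when $a$ is the {\it first} node lighter than $b$ on a walk
around $P$ from $b$, in one of the two directions. Indeed, the walk from $b$ to $a$ that avoids $z$ passes
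precisely the nodes behind $(a,b)$, while the other walk meets the lighter node $z$ before it reaches $a$.
So a good triangle is determined by $b$, a direction, and $z$, and there are fewer than $2n^2$ of them.

\begin{algorithm}[ht]
\caption{Optimal triangulation for a weakly monotonic $f$}
\label{amain}
\begin{algorithmic}[1]
\STATE Make every list $K(i,j)$ empty, and set every $D(i,i+1)$ to $0$.
\FOR{each node $b \neq v_1$ and each of the two directions}
\STATE Walk from $b$ in that direction to the first node $a \prec b$.
\STATE For each $z \prec a$, write $\{z,a,b\}$ as $i<k<j$ and append $k$ to $K(i,j)$.
\ENDFOR
\STATE Evaluate (\ref{erec}) in order of increasing $j-i \geq 2$, saving a best $k$ for each finite entry.
\STATE Follow the saved values from $(1,n)$, and output their triangles.
\end{algorithmic}
\end{algorithm}

\begin{Theorem}
\label{tmain}
For every weakly monotonic $f$, and so for every monotonic $f$, Algorithm \ref{amain} finds an optimal
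triangulation in $O(n^2)$ worst-case time and space, when an addition, a comparison and an evaluation of $f$ each
take constant time.
\end{Theorem}

\begin{Proof}
Lines 2--5 list exactly the good triangles, so the output is optimal by (\ref{erec}) and Theorem \ref{tgood}.
Ranking the nodes and line 1 take $O(n^2)$ time. The loop has fewer than $2n$ rounds, each taking $O(n)$ time.
Line 6 takes constant time per pair $(i,j)$ and per list entry, which is $O(n^2)$ in all. Line 7 takes $O(n)$ time.
The storage consists of the lists and a constant number of $n \times n$ arrays.
\end{Proof}

\paragraph*{Relation to the methods of Yao and of Le and Gusfield}
Those methods apply Corollary \ref{clight} to the lightest nodes of one sub-polygon after another, so they must
describe all the sub-polygons that arise, and find the lightest nodes of each. Theorem \ref{tgood} restricts
every triangle at the outset, and both tasks disappear. So do the perturbation of equal weights and the partly
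initialized three-dimensional array used in \cite{LG}.

\section{The Quadratic Bound is Tight}

Le and Gusfield give a polygon on which their algorithm and Yao's take quadratic time. With a suitable $f$,
the same polygon is hard for {\it every} deterministic algorithm that treats $f$ as a black box. This does not limit
algorithms designed for one particular function, such as that of \cite{HS82,HS84}.

\begin{Theorem}
\label{tlower}
Suppose a deterministic algorithm finds an optimal triangulation for every monotonic $f$, and learns about
$f$ only by evaluating it on triangles. Then for each $n \geq 3$ it makes at least $(n-2)(n-3)$ evaluations on some
$n$-node input.
\end{Theorem}

\begin{Proof}
Let $P^*(n)$ have sides $(v_1,v_2)$, $(v_{n-1},v_n)$, and $(v_{c-2},v_c)$ for $3 \le c \le n$, with $w(v_c) = c$.
For $p<q<c$, write $[p,q,c]$ for the triangle $\{v_p,v_q,v_c\}$. When $c \geq 3$, the two walks from $v_c$ stop at
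$v_{c-1}$ and $v_{c-2}$. So the good triangles are those of the forms $[p,c-1,c]$ and $[p,c-2,c]$, and they number
$\sum_{c=3}^n (2c-5) = (n-2)^2$. Define
\[
f[p,q,c] = q - (q-p)\,2^{-c}.
\]
On the range $p<q<c$ this is strictly increasing in each variable, so $f$ is monotonic. For $p<c-2$,
\[
f[p,c-2,c-1] + f[c-2,c-1,c] \;=\; f[p,c-2,c] + f[p,c-1,c],
\]
since both sides equal $2c-3-(2c-2p-3)2^{-c}$. The two sides belong to the two triangulations of the
quadrilateral $v_p, v_{c-2}, v_c, v_{c-1}$. Call a change from one to the other a {\it free flip}.

We first show that the triangulation $S = \{[c-2,c-1,c] : 3 \le c \le n\}$ is optimal. This is clear for $n=3$.
For $n>3$, each triangle at $v_n$ in an optimal triangulation is good, and so contains one of the two sides at $v_n$.
These triangles are therefore either $[n-2,n-1,n]$ alone, or a pair $[p,n-2,n]$, $[p,n-1,n]$. After at most one free
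flip, we have an optimal triangulation containing $[n-2,n-1,n]$. Removing that triangle leaves $P^*(n-1)$, and induction applies.

Now fix $p \le n-2$. Start from $S$, which contains $[p,p+1,p+2]$, and make the free flips for $c = p+3, \dots, n$ in
turn. Each one creates $[p,c-2,c]$ and $[p,c-1,c]$. Hence {\it every} good triangle lies in some optimal triangulation.

Let the algorithm output $T$ on this input, and suppose it never evaluates some good triangle $t$ that is not in $T$.
Lower $f(t)$ by a positive amount small enough to preserve the finitely many strict inequalities that define
monotonicity. The algorithm still outputs $T$, but a triangulation containing $t$ now weighs less, a contradiction.
So the algorithm evaluates at least $(n-2)^2-(n-2) = (n-2)(n-3)$ triangles.
\end{Proof}

\end{document}
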